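\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Sampling Schr\"odinger bridges]{Forward-reverse sampling of Schr\"odinger bridges at optimal polylogarithmic cost}
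\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Schr\"odinger bridge problem for a reference process that can be simulated forward and in reverse, but whose transition density is unknown. Belomestny and Schoenmakers estimated the potentials in this setting by kernel regression, at a rate that deteriorates with the dimension. Assuming boundedness but no smoothness, we show that a whole trajectory of the bridge can be drawn with total variation error $\eps$ from an expected number $(\log 1/\eps)^{5/2+o(1)}$ of simulations, in every dimension. We prove that the exponent $5/2$ is optimal among all adaptive algorithms. In particular, exact sampling at uniformly bounded expected cost is impossible. The reverse process is indispensable: forward simulation alone requires at least of order $\eps^{-d/\alpha}$ trajectories for $\alpha$-H\"older densities on $\R^d$.
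\end{abstract}

\maketitle

\section{Introduction}

Schr\"odinger \cite{Sch} asked how a cloud of independent particles has most probably evolved, given its distributions at two times. Let $X^x$ be the reference Markov process in $\R^d$ started at $x$, and let $q(x,\cdot)$ be the density of $X^x_T$. For given densities $\rho_0,\rho_T$ one looks for potentials $\nu_0,\nu_T$ such that
\[
\mu^\star(dx,dz)=\nu_0(x)\,q(x,z)\,\nu_T(z)\,dx\,dz
\]
has these marginals. The Schr\"odinger bridge $\PP^\star$ is the law on paths that has endpoint distribution $\mu^\star$ and agrees with the reference given the endpoints.

For most reference processes $q$ is not known. Belomestny and Schoenmakers \cite{BS} observed that the marginal constraints can be written without it, as
\begin{equation}\label{eq:FR}
\rho_0(x)=\nu_0(x)\,\E[\nu_T(X^x_T)],\qquad
\rho_T(z)=\nu_T(z)\,\E[\nu_0(Y^z_T)\mathcal Y^z_T].
\end{equation}
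Here $(Y,\mathcal Y)$ is the weighted reverse process of \cite{MSS}, see also \cite{BaS}. It satisfies
\[
\E[f(Y^z_T)\mathcal Y^z_T]=\int f(x)q(x,z)\,dx .
\]
Solving \eqref{eq:FR} by kernel regression on $N$ trajectories, they obtain the rate $N^{-\alpha/(2\alpha+d)}$ for the potentials, where $\alpha\in(1,2]$ is the H\"older order of $q$. The bridge is then simulated by an $h$-transform, with an error bound that blows up at time $T$. This leaves the question for which the potentials are needed in the first place: \emph{how many trajectories of the reference does it take to produce one trajectory of the bridge?}

We show that for total variation error $\eps$ the answer is
\[
(\log 1/\eps)^{5/2},\qquad\text{up to powers of }\log\log(1/\eps),
\]
in every dimension and without smoothness (Theorems~\ref{thm:up} and~\ref{thm:low}). Consequently, all bounded path functionals can be estimated at the Monte Carlo rate, up to a logarithm. Without the reverse process the problem suffers from the curse of dimensionality (Theorem~\ref{thm:fwd}).

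Our procedure never stores a potential. It represents a function by a routine that returns a bounded unbiased estimate of its value at any requested point. Each iteration then multiplies the cost, so the $\log(1/\eps)$ iterations of a Picard scheme are too many. We use a short Newton continuation followed by three refinements, each of which turns a polynomially small error into an exponentially small one. The exponent $5/2$ comes from the quadratic term of the refinement. This term is a sum over trees with three legs of length up to $n\approx\log(1/\eps)$, hence over $n^3$ shapes. Letting the observations steer the simulation saves a factor $\sqrt n$, and we prove that, up to logarithms, it can save no more.

When $q$ is known and the marginals are sampled, dimension-free rates are available for entropic plans \cite{RS}, and plug-in and risk minimization methods for the bridge are analysed in \cite{PN,BNPS}. These methods evaluate $q$ at arbitrary pairs of points, which is impossible here. An unknown kernel is treated in \cite{BD}, where the linearized system is followed along a path of marginals and solved by regression. We know of no earlier polylogarithmic upper bound, and no lower bound, for sampling in the model of \cite{BS}.

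Several of our tools come from elsewhere. Bernoulli factories go back to \cite{KO,NP}, and we use the one of \cite{Hub}. They serve for high-accuracy log-concave sampling in \cite{CCDR} and for local algorithms for bipartite matching in \cite{CR}. Linearization as a way to shorten nested simulation appears in \cite{Gri}, and branching representations of polynomial equations are classical, see \cite{HL}. Newton methods for explicitly given matrix scaling problems were analysed in \cite{ALOW,CMTV}. Our regularized system is the quadratic vector equation of \cite{AEK}, and Lemma~\ref{lem:newton} is modelled on small-data estimates for quadratic backward equations \cite{Tev}. The lower bound borrows from query complexity the ideas of isolating second order terms under a Gaussian law \cite{RT} and of bounding them for adaptive algorithms \cite{Tal}.

Section~\ref{sec:fix} fixes the model, Section~\ref{sec:proc} describes the procedure, and Section~\ref{sec:res} states the bounds. They are proved in Section~\ref{sec:proofs}. Two appendices contain the tools on Bernoulli factories and on adaptively grown forests. The letter $C$ denotes absolute constants, and $\|\cdot\|$ is the supremum norm.

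\section{The Schr\"odinger system as a scaling problem}\label{sec:fix}

Let $\rho_0,\rho_T$ vanish outside Borel sets $\sS_0,\sS_T\subset\R^d$.

\begin{assump}\label{ass}
For known constants $M>0$ and $0<\delta\le1$, and all $x\in\sS_0$, $z\in\sS_T$,
\[
\delta M\le q(x,z)\le M,\qquad \rho_T(z)\le M,\qquad 0\le\rho_0(Y^z_T)\mathcal Y^z_T\le M\quad\text{a.s.}
\]
\end{assump}

This follows from the standing bounds on $q,\rho_0,\rho_T$ in \cite{BS} as soon as the weight $\mathcal Y_T$ is bounded. The weight is bounded, for instance, for diffusions with bounded diffusion coefficient whose coefficients have bounded first and second derivatives.

A \emph{call} produces either a trajectory $X^x$ or a pair $(Y^z_T,\mathcal Y^z_T)$, with fresh randomness, at a chosen $x\in\sS_0$ or $z\in\sS_T$. A \emph{sampler} is a randomized algorithm that knows $\rho_0,\rho_T,M,\delta$, makes calls adaptively, and returns a path. It has no other access to the reference. Its \emph{cost} is the expected number of calls. Its \emph{error} is the total variation distance between the law of its output and $\PP^\star$.

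Let $\sS$ be the disjoint union of the two \emph{sides} $\sS_0$ and $\sS_T$. Let $\rho$ be the measure on $\sS$ with density $\rho_0$ on the first side and $\rho_T$ on the second, and let $\chi$ equal $1$ on the first and $-1$ on the second. Put $k(x,z)=k(z,x)=q(x,z)/M$ for $x\in\sS_0$, $z\in\sS_T$, and $k=0$ within a side. Then
\[
K(x,dy)=k(x,y)\rho(dy)
\]
is a sub-Markov kernel. One call simulates a step of $K$: keep $X^x_T$ with probability $\rho_T(X^x_T)/M$, or keep $Y^z_T$ with probability $\rho_0(Y^z_T)\mathcal Y^z_T/M$. System \eqref{eq:FR} becomes
\[
v^\star\,Kv^\star=1,\qquad \nu_0(x)\nu_T(z)=M^{-1}\rho_0(x)\rho_T(z)\,v^\star(x)v^\star(z).
\]
Since $\delta\le k\le1$ across the sides, there is a solution $v^\star$ that is bounded above and away from zero; see \cite{CGP} and, for measurable kernels, \cite[Thm.~4.2, Lemma~4.9]{Nutz}.

Let $\osc f$ be the larger of the oscillations of $f$ on the two sides. For positive $v$, the Markov kernel $P_v(x,dy)=K(x,dy)v(y)/Kv(x)$ dominates $\delta$ times a probability measure that depends only on the side of $x$. Hence
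\begin{equation}\label{eq:osc}
\osc P_vf\le(1-\delta)\osc f .
\end{equation}

\begin{lemma}\label{lem:stab}
If $\log v$ is bounded and $\|\log(vKv)\|\le a$, then
\[
\Bigl|\log\frac{v(x)v(z)}{v^\star(x)v^\star(z)}\Bigr|\le\frac{3a}{\delta},\qquad x\in\sS_0,\ z\in\sS_T .
\]
\end{lemma}

\begin{proof}
Put $u=\log(v/v^\star)$ and $\bar P=\int_0^1P_{v^\star e^{tu}}\,dt$. Then $\log(vKv)=u+\bar Pu$. By \eqref{eq:osc}, $\osc u\le2a+(1-\delta)\osc u$. Moreover $|u(x)+u(z)|\le a+\osc u$.
\end{proof}

Nothing here uses the structure of $\R^d$; the sides may be arbitrary probability spaces.

\section{Recursive approximation procedure}\label{sec:proc}

An \emph{estimator} of a function $f$ on $\sS$ is a routine that, given $x$, returns a random number $\hat f(x)$ with mean $f(x)$. It accesses the reference only through calls, and each invocation uses fresh randomness. We write $f\in\cU(B,c)$ if $f$ has an estimator with $|\hat f|\le B$ and cost at most $c$ at every point. For sums the bounds add, for products they multiply, and in both cases the costs add. Costs of nested routines are computed by Wald's identity. The bound can be traded against the cost in both directions (Appendix~\ref{app:BF}): if $f\in\cU(B,c)$, then
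\begin{align}
f&\in\cU\bigl(b,(B/b)c\bigr)&&\text{for }b\ge B,\label{eq:thin}\\
f&\in\cU\bigl(b,C(B/b)^2c\bigr)&&\text{for }2\|f\|\le b\le B.\label{eq:amp}
\end{align}
We call $v$ \emph{$(R,c)$-available} if it has an estimator with values in $[1/R,R]$ and cost at most $c$, where $c\ge1$. One can then sample from $P_v(x,\cdot)$ exactly: draw $y$ from $K(x,\cdot)$ and accept it with probability $\hat v(y)/R$, repeating until success. If $vKv\ge1/2$, this takes at most $2R^2$ rounds on average.

\subsection*{Continuation}
We follow the solution of $v(\kappa+Kv)=1$ while $\kappa$ decreases geometrically from $10$ to a small value $\eta$, making one Newton step for each value of $\kappa$. The step is approximated by plain Monte Carlo, and the next iterate is \emph{defined} as the mean of this approximation. It therefore has an unbiased estimator by construction.

\subsection*{Refinement}
Given $v$, put $p=vKv$, $P=P_v$ and $r=1/p-1$. For $v'=v(1+h)$ we have
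\begin{equation}\label{eq:defect}
v'Kv'-1=-p\,\mathcal R(h),\qquad \mathcal R(h):=r-(I+P)h-hPh .
\end{equation}
Fix an integer $n$, let $\lambda=n^{-1/4}$, and define
\begin{equation}\label{eq:G}
G=\sum_{i<n}(-P)^i+\tfrac12(-P)^n,\qquad g=Gr,\qquad \widetilde Pf=Pf+\lambda\Cov(g,f),
\end{equation}
where $\Cov(g,f)=P(gf)-Pg\,Pf$. Thus $G$ is an approximate inverse of $I+P$, and $\widetilde P$ is a walk steered towards large values of $g$. Let $\widetilde G$ be built from $\widetilde P$ as $G$ is from $P$, and set
\begin{equation}\label{eq:g2}
\Theta=\lambda^{-1}(\widetilde Gr-g),\qquad g_2=\tfrac12\bigl(\Theta+g^2-G(r^2)\bigr).
\end{equation}
We take $h=g+g_2+g_3$, where $g_3$ is a third order correction, estimated by a branching process that is only rarely started; see \eqref{eq:g3}.

\subsection*{Output}
Let $v$ be the result of three refinements, and let it be $(R,c)$-available. Draw $x\sim\rho_0$. Simulate trajectories $X^x$, accepting each with probability $\rho_T(X^x_T)\hat v(X^x_T)/(MR)$, and return the first one accepted.

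\section{Complexity analysis}\label{sec:res}

Throughout, $L=\log(1/\eps)$.

\subsection{Upper bounds}

\begin{proposition}\label{prop:warm}
Let Assumption~\ref{ass} hold and $0<\eta\le1/10$. There is a function $v$ with $\|vKv-1\|\le5\eta/\delta$ which is $\bigl(6/\eta,\exp(C\log^2(1/\eta))\bigr)$-available.
\end{proposition}

\begin{proposition}\label{prop:ref}
There are absolute integers $D,n_0$ with the following property. Let Assumption~\ref{ass} hold, let $n\ge n_0$, and let $v$ be $(R,c)$-available with $\|vKv-1\|\le n^{-D}$. Then there is a $(2R,CR^4n^{5/2}c)$-available function $v'$ with $\|v'Kv'-1\|\le e^{-\delta n/2}$.
\end{proposition}

\begin{theorem}\label{thm:up}
For $0<\eps\le10^{-7}$ there is a sampler which, for every reference satisfying Assumption~\ref{ass}, has cost at most
\[
\exp\bigl(C\log^2(2/\delta)\bigr)\,L^{5/2}(\log L)^3
\]
and returns a path on $[0,T]$ whose law $\widehat\PP$ satisfies $|\log(d\widehat\PP/d\PP^\star)|\le\eps$. In particular, its error is at most $\eps$.
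\end{theorem}

\begin{corollary}\label{cor}
Fix $\delta$. At cost $N$, the expectation under $\PP^\star$ of any path functional bounded by $1$ can be estimated with root mean square error at most $N^{-1/2}(\log N)^{5/4+o(1)}$, uniformly in $d$. The same bound holds for the relative error of $\nu_0(x)\nu_T(z)$ at any given pair $(x,z)$.
\end{corollary}

This does not conflict with the minimax bound of \cite{BS}, which concerns the recovery of an entire potential from one i.i.d.\ sample.

\subsection{Lower bounds}

In both theorems $\sS_0=\sS_T=[0,1]^d$ with any $d\ge1$, and only the endpoints of the output are used.

\begin{theorem}\label{thm:low}
Let $\rho_0=\rho_T$ equal $1/2$ on $\{x_1<1/2\}$ and $3/2$ on the rest of the cube, and let $\eps$ be sufficiently small. Suppose that a sampler has error at most $\eps$ and cost at most $\bar N$ for every reference satisfying Assumption~\ref{ass} with $M=2$, $\delta=1/6$. Then
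\[
\bar N\ge C^{-1}L^{5/2}(\log L)^{-7/2}.
\]
In particular, no exact sampler has bounded cost on this class.
\end{theorem}

\begin{theorem}\label{thm:fwd}
Let $\rho_0=\rho_T=1$, $M=1$, $\delta=1/3$, and consider samplers that make only forward calls. No such sampler has error at most $10^{-4}$ and bounded cost over all references satisfying Assumption~\ref{ass}. If in addition $q$ lies in the unit ball of the H\"older space of order $\alpha>0$ on $\sS_0\times\sS_T$, then for small $\eps$, error $\eps$ requires worst-case cost at least $c(\alpha,d)\,\eps^{-d/\alpha}$, where $c(\alpha,d)>0$.
\end{theorem}

\begin{remark}
The dimension enters Theorem~\ref{thm:up} only through $\delta$, which may itself be small when $d$ is large. We do not know whether the dependence on $1/\delta$ can be made polynomial, and our constants are not meant for practical use. As in \cite{BS}, trajectories are assumed to be simulated exactly. The lower bounds concern methods that use the reference only as a simulator, and their hard instances are jump processes. They do not apply to methods that exploit the coefficients of a diffusion.
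\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:warm}}

Add a cemetery $\dagger$ at which all functions vanish. For $\kappa\in[\eta,10]$ and $v$ with $\log v$ bounded, put
\[
\mathcal C(x,dy)=v(x)K(x,dy)v(y)+\kappa v(x)\,\delta_\dagger(dy),\qquad p=v(\kappa+Kv),
\]
so that $p(x)$ is the total mass of $\mathcal C(x,\cdot)$. With $\nabla f=f(x)-f(y)$, let
\[
\cL f(x)=\int\nabla f\,\mathcal C(x,dy),\qquad \Gamma f(x)=\int(\nabla f)^2\,\mathcal C(x,dy).
\]
Then $\cL(f^2)=2f\cL f-\Gamma f$. Also $\cL=p(I-P)$, where in this subsection $P$ is the restriction of $\mathcal C/p$ to $\sS$.

Call $(v,\kappa)$ \emph{$a$-good} if some $w:\sS\to[0,a]$ satisfies $\cL w\ge|p-1|$. For $a\le1/20$ this implies $|p-1|\le ap$, and so
\begin{equation}\label{eq:apriori}
1/2\le p\le2,\qquad \eta/6\le v\le2/\eta,\qquad P1\le1-\eta^2/12 .
\end{equation}
Measured in this way, the region of quadratic convergence of Newton's method does not shrink with $\kappa$.

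\begin{lemma}\label{lem:newton}
Let $(v,\kappa)$ be $a$-good with $a\le1/20$, and let $h=(I+P)^{-1}(1/p-1)$. Then $(ve^h,\kappa)$ is $3a^2$-good.
\end{lemma}

\begin{proof}
Since $P$ switches sides, $u=\chi h$ satisfies $\cL u=\chi(1-p)$. As $(I-P)^{-1}$ is positive, $|u|\le w$. Mark the objects belonging to $ve^h$ by primes. Then $\mathcal C'=e^t\mathcal C$ with $t=\chi(x)\nabla u\in[-2a,2a]$. Since $\int(1+t)\,\mathcal C=p+\chi\cL u=1$,
\[
0\le p'-1=\int(e^t-1-t)\,\mathcal C\le\tfrac12e^{2a}\,\Gamma u .
\]
The function $w'=4aw-w^2-u^2$ takes values in $[0,3a^2]$. Using $|\cL u|\le\cL w$ we get
\[
\cL w'\ge\Gamma w+\Gamma u,\qquad|\nabla w'|\le4a|\nabla w|+2a|\nabla u| .
\]
As $|e^t-1|\le2|\nabla u|$, it follows that
\[
\cL'w'\ge(1-4a)\Gamma w+(1-8a)\Gamma u\ge p'-1.\qedhere
\]
\end{proof}

We need two perturbation facts for an $a$-good pair with $a\le1/20$. Both use $\cL1=\kappa v$.

(i) If $0\le b\le1/100$, then $(v,(1-b)\kappa)$ is $(a+2b)$-good. Indeed, $p$ changes by $b\kappa v$, and the new operator maps $w+2b$ to $\cL w+b\kappa v(2-2b-w)\ge\cL w+b\kappa v$.

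(ii) If $\|\log(\tilde v/v)\|\le\sigma\le1$, then $(\tilde v,\kappa)$ is $(a+C\sigma\eta^{-2})$-good. Indeed, $p$ and $\cL w$ change by at most $C\sigma$. Since $\kappa\tilde v\ge\eta^2/18$, this is compensated by adding the constant $C\sigma\eta^{-2}$ to $w$.

Next we implement one step. Let $R=6/\eta$, and let $v$ be $(R,c)$-available with $(v,\kappa)$ $a$-good, $a\le1/20$. A transition of the killed chain $P$ is simulated by repeating the following round until it succeeds. With probability $\kappa/(\kappa+R)$ go to $\dagger$; otherwise draw $y$ from $K(x,\cdot)$ and accept it with probability $\hat v(y)/R$. On average at most $1+R/\eta$ rounds are needed.

Now $h=\sum_j(-P)^j(1/p-1)$. By \eqref{eq:apriori}, cutting this series after $\eta^{-C}$ terms causes an error below any prescribed power of $\eta$. Estimate the remaining terms from $\eta^{-C}$ runs of the chain. In them, replace each value of $p$ by an average of $\eta^{-C}$ unbiased estimates, clipped to $[1/2,2]$. Estimate $v(x)$ by an average as well. This yields, at cost $\eta^{-C}c$, an approximation of $ve^h(x)$ whose mean absolute error is at most a prescribed power of $\eta$. Clip it to $[1/R,R]$, an interval that contains the true value, and let $\tilde v(x)$ be its mean. Then $\tilde v$ is $(R,\eta^{-C}c)$-available. By Lemma~\ref{lem:newton} and (ii), we can arrange that $(\tilde v,\kappa)$ is $(3a^2+\eta^2/4)$-good.

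The pair $(v,\kappa)=(1/10,10)$ is $1/100$-good, with $w=1/100$. We alternate the above step with (i). This preserves $1/20$-goodness and reaches $\kappa=\eta$ after $C\log(1/\eta)$ steps. Another $C\log(1/\eta)$ steps with $\kappa=\eta$ give an $\eta^2/2$-good pair, so that $\|p-1\|\le\eta^2$. The cost is as claimed.

Finally, let $A_0,A_T$ be the $\rho$-integrals of $v$ over the two sides. Integrating $p$ over each side and using the symmetry of $k$, we find $|A_0-A_T|\le2\eta$ and $A_0(\eta+A_T)\ge0.99$. Hence $A_0,A_T\ge1/2$, so $Kv\ge\delta/2$ and $v\le4/\delta$. Therefore $|vKv-1|\le\eta^2+4\eta/\delta\le5\eta/\delta$. \qed

\subsection{Proof of Proposition~\ref{prop:ref}}

We use the notation \eqref{eq:defect}--\eqref{eq:g2} and measure cost in units of $CR^4c$. A step of $P$ costs at most one unit. Put $s=4n^{-D}$, so that $\|r\|\le s/2$. Constants $C$ do not depend on $D$, which is taken large at the end.

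\emph{Step 1: estimators.}
The function $1-p$ has an estimator bounded by $R^2$ that uses at most $3c$ calls on average. By \eqref{eq:amp}, $1-p\in\cU(1/4,1)$. In the series $r=\sum_{j\ge1}(1-p)^j$, choose the term $j$ with probability $2^{-j}$ and weight it by $2^j$. This gives $r\in\cU(1,2)$, and then by \eqref{eq:amp}
\begin{equation}\label{eq:r}
r\in\cU(b,Cb^{-2}),\qquad s\le b\le1 .
\end{equation}
If $f\in\cU(B,c')$, then $Gf\in\cU(2nB,n+c')$: choose one term of $G$ at random, run the chain, and estimate $f$ at its endpoint. In particular $\lambda g\in\cU(1/4,Cn^{3/2})$.

To simulate $\widetilde P$, draw $y,y'$ independently from $P(x,\cdot)$. Return $y$ with probability $\frac12(1+\lambda\hat g(y)-\lambda\hat g(y'))$, and $y'$ otherwise. The result has law $(1+\lambda g(y)-\lambda Pg(x))P(x,dy)=\widetilde P(x,dy)$. So $\widetilde P$ is a Markov kernel with $\widetilde P\ge P/2$, and one step costs $Cn^{3/2}$. Using \eqref{eq:r} with $b=\lambda/(40n)$ for $\Theta$, and with $b=1/(20n)$ for the other terms, we obtain
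\begin{equation}\label{eq:cheap}
g,\ g^2,\ G(r^2),\ \Theta\ \in\ \cU(1/10,Cn^{5/2}).
\end{equation}

We also need precise but expensive estimators. Write $f\in\cO_j$ if $f\in\cU(n^Cs^j,n^Cs^{-2})$. These classes are preserved by $P,\widetilde P$, by their powers up to $n$, and by sums of $n^C$ terms. Also $\cO_i\cO_j\subset\cO_{i+j}$. By \eqref{eq:r}, $r,g\in\cO_1$. Since
\[
\lambda^{-1}(\widetilde P^j-P^j)r=\sum_{i<j}\widetilde P^i\Cov(g,P^{j-1-i}r),
\]
we have $\Theta,g_2\in\cO_2$.

\emph{Step 2: the first two orders.}
Write $f\simeq f'$ if $\|f-f'\|\le n^Cs\,e^{-\delta n/2}$, and $f\equiv f'$ if this holds after adding a constant multiple of $\chi$ to $f'$. We have
\[
(I+P)Gf=f-\tfrac12(I-P)(-P)^nf .
\]
By \eqref{eq:osc}, $P^nf$ is within $e^{-\delta n/2}\|f\|$ of a function $a+b\chi$, and $(I-P)(a+b\chi)=2b\chi$. The same applies to $\widetilde P$, which contracts oscillations by the factor $1-\delta/2$. Hence
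\begin{equation}\label{eq:inv}
(I+P)Gf\equiv f\quad\text{and}\quad(I+\widetilde P)\widetilde Gf\equiv f\qquad\text{if }\|f\|\le n^Cs .
\end{equation}
Call $f$ \emph{balanced} if $\int\chi fp\,d\rho=0$. If $f$ is balanced and $f\equiv0$, then integration against $\chi p\rho$ shows $f\simeq0$. By the symmetry of $k$, the function $r$ and all functions of the form $(I+P)f$ or $fPf$ are balanced. So every $\mathcal R(h)$ is balanced, and $(I+P)g\simeq r$.

The identity $\Cov(g,g)+((I+P)g)^2=(I+P)(g^2)+2gPg$ now gives
\[
2gPg\simeq\Cov(g,g)+r^2-(I+P)(g^2).
\]
The second relation in \eqref{eq:inv}, with $\widetilde Gr=g+\lambda\Theta$, gives
\[
(I+P)\Theta\equiv-\Cov(g,g)-\lambda\Cov(g,\Theta).
\]
Therefore $(I+P)g_2\equiv-gPg-\frac\lambda2\Cov(g,\Theta)$. For $h_0=g+g_2\in\cO_1$ we conclude that
\[
\mathcal R(h_0)\equiv r_3:=\tfrac\lambda2\Cov(g,\Theta)-gPg_2-g_2Ph_0\ \in\ \cO_3 .
\]

\emph{Step 3: the remaining orders.}
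We construct $g_3\in\cO_3$ such that
\begin{equation}\label{eq:g3}
g_3=Gr_3-G(g_3Ph_0+h_0Pg_3+g_3Pg_3).
\end{equation}
With probability $3/4$, return $4/3$ times the estimate of $Gr_3$. Otherwise return $4$ times an estimate of the second term, obtained as follows. Run the chain for $G$ to a point $y$, draw $y'\sim P(y,\cdot)$, and estimate $h_0$ and, recursively, $g_3$ at both $y$ and $y'$.

The recursion tree is a Galton--Watson tree with mean offspring $1/2$. It is finite, with two nodes on average, so the cost is at most $n^Cs^{-2}$. Let $B_1=n^Cs$ and $B_3=n^Cs^3$ bound the estimators of $h_0$ and $r_3$, and put $B=4nB_3$. For large $D$ we have $8n(2B_1B+B^2)\le B$. By induction over the tree, the output is then bounded by $B$. Its mean $g_3$ satisfies \eqref{eq:g3} by conditional independence.

For $h=h_0+g_3$, relations \eqref{eq:inv} and \eqref{eq:g3} give $\mathcal R(h)\equiv0$, hence $\mathcal R(h)\simeq0$. By \eqref{eq:defect}, $v'=v(1+h)$ satisfies $\|v'Kv'-1\|\le e^{-\delta n/2}$ if $D$ is large. By \eqref{eq:thin}, $g_3\in\cU(1/10,n^Cs)\subset\cU(1/10,1)$ for large $D$. Together with \eqref{eq:cheap} this gives $h\in\cU(1/2,Cn^{5/2})$, and $\hat v(1+\hat h)$ is the required estimator. \qed

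\subsection{Proof of Theorem~\ref{thm:up} and Corollary~\ref{cor}}

Let $\Delta=2/\delta$ and
\[
n_3=n_0+\Bigl\lceil\Delta\log\frac{8}{\delta\eps}\Bigr\rceil,\qquad
n_i=n_0+\lceil D\Delta\log n_{i+1}\rceil\quad(i=2,1),\qquad \eta=\frac{\delta}{10\,n_1^{D}} .
\]
Apply Proposition~\ref{prop:warm}, and then Proposition~\ref{prop:ref} with $n_1,n_2,n_3$ in turn. The final $v$ is available with $R=48/\eta$ and satisfies $\|\log(vKv)\|\le\delta\eps/4$. The law of the output has density
\[
\frac{d\widehat\PP}{d\PP^\star}=\frac{v(X_0)v(X_T)}{v^\star(X_0)v^\star(X_T)}\cdot\frac1{(vKv)(X_0)},
\]
whose logarithm is bounded by $\eps$ in absolute value by Lemma~\ref{lem:stab}. We have $n_3\le C\Delta^2L$, $n_2\le C\Delta^2\log L$ and $n_1\le C\Delta^2\log\log L$. So the cost is at most
\[
e^{C\log^2(1/\eta)}(n_1n_2n_3)^{5/2}\le e^{C\log^2\Delta+C(\log\log\log L)^2}(L\log L)^{5/2},
\]
which proves the theorem.

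For the corollary take $\eps=1/N$ and average independent copies of the functional, or of $\hat v(x)\hat v(z)$. The budget allows $N/L^{5/2+o(1)}$ copies. The bias is $O(\eps)$, and $R=L^{o(1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

We attach hidden labels to the points of the cube, so that a sampler can only explore a forest. The bridge forces a certain correlation with the hidden labels. We express this correlation by a quadratic form in the observations and bound it by Lemma~\ref{lem:tree}.

We may assume $1\le\bar N\le L^3$. A quantity is \emph{negligible} if it is $O(\eps^A)$ for every $A$. Set
\[
\theta=L^{-10},\qquad m=\Bigl\lfloor\frac{L}{\sqrt{\log L}}\Bigr\rfloor,\qquad n=\Bigl\lfloor\frac{L}{10^4\log L}\Bigr\rfloor,\qquad t=\lceil\eps^{-3/4}\rceil,
\]
and $\varphi(i)=(1-i/n)_+^2$. Let $\lambda_j=\theta j/m$ for $1\le j\le m$. Choose $g\in\R^m$ such that
\begin{equation}\label{eq:psi}
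\psi(i):=\theta\sum_jg_j\lambda_j^i=(-1)^i\varphi(i),\qquad0\le i<m .
\end{equation}
The Lagrange polynomials for the nodes $j/m$ have coefficients of modulus at most
\[
2^{m-1}m^{m-1}/((j-1)!\,(m-j)!)\le11^m .
\]
Hence $\sum_j|g_j|\le m^211^m\theta^{-n}\le\eps^{-1/100}$, and $\sum_{i\ge m}|\psi(i)|$ is negligible.

\emph{Step 1: the labels.}
Let $\gamma$ be the standard Gaussian law on $\R^m$. Let $\mm(U,U')$ be the density, with respect to $\gamma$, of the transition
\[
U'_j=\lambda_jU_j+(1-\lambda_j^2)^{1/2}\mathcal N_j,\qquad\mathcal N\sim\gamma .
\]
It is symmetric, and $|\log\mm(U,U')|\le\theta(1+|U|^2+|U'|^2)$. Put
\[
Q(U)=\langle g,U\rangle^2-|g|^2,\qquad W=\theta\textstyle\sum_jU_j .
\]
Let $\bar\gamma$ be $\gamma$ conditioned on the ball $\{|U|\le L\}$. With $a_\circ(U)=\int\mm(U,\cdot)\,d\bar\gamma$, define
\[
\bar\mm(U,U')=\mm(U,U')-a_\circ(U)-a_\circ(U')+\bar\gamma(a_\circ)+1,\qquad\bar Q=Q-\bar\gamma(Q).
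\]
Then $\bar\mm$ is a symmetric Markov density for $\bar\gamma$. On the ball, $\bar\mm-\mm$ and $\bar Q-Q$ are negligible, $\bar\mm=1+O(L^{-8})$, $|W|\le L^{-8}$ and $|\bar Q|\le\eps^{-1/32}$.

Fix a smooth function $F:\R\to[0.9,1.1]$ with bounded derivatives that agrees with $\exp$ near $0$. Let $Z=\bar\gamma(e^W)$ and $p(y\mid W)=\frac12+y(F(W)/Z-1)$ for $y=\pm1$. A \emph{label} is $\omega=(U,y,s,\zeta)$ with signs $y,s,\zeta$. For $\tau\in\{0,\eps^{1/2}\}$ and $|\beta|\le1/4$, define a law on labels and a kernel by
\begin{gather*}
\pi_\tau(d\omega)=\tfrac14\bigl(1+\tau s\bar Q(U)\bigr)\,p(y\mid W)\,\bar\gamma(dU),\\
q(\omega,\omega')=\bigl(1+\tfrac12\zeta\zeta'\bigr)\bigl(\bar\mm(U,U')+\beta ss'\bigr).
\end{gather*}
This kernel is a symmetric Markov density for $\pi_\tau$, with values in $[1/3,2]$. The sign $y$ is fair, and the conditional mean of $1+y/2$ given $(U,s,\zeta)$ is $e^W/Z$. Let $\mu$ be the Schr\"odinger coupling for $q$ with both marginals equal to $(1+y/2)\pi_\tau$.

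\emph{Step 2: reduction to a forest.}
A \emph{forest algorithm} creates vertices one at a time. A new vertex is either a root with label drawn from $\pi_\tau$, or a child of a chosen vertex $u$ with label drawn from $q(\omega_u,\cdot)\pi_\tau$. A root is put on a chosen side, and sides alternate along edges. The algorithm sees only the signs $y$, and it returns vertices $\hat x,\hat z$ on opposite sides. We claim that there is one such algorithm, the same for all $\tau,\beta$, whose number $V$ of vertices satisfies
\begin{equation}\label{eq:forest}
V\le t,\qquad\E V\le C\bar N,\qquad
d_{\rm TV}\bigl(\mathrm{Law}(\omega_{\hat x},\omega_{\hat z}),\mu\bigr)\le\eps':=2\eps+C\bar N/t .
\end{equation}

To see this, split each of the label sets $\{y=\pm1\}$ into $J$ blocks of equal mass, along a refining sequence of partitions that generates the $\sigma$-field. Split the corresponding half of the cube into $J$ equal cells. On each side, match cells and blocks by uniformly random bijections. Let $q_J$ be the block average of $q$, transported to the cube. Take the reference that rests at $x$ and jumps at time $T$ according to $q_J(x,\cdot)$. Its reverse pair is $Y^z_T\sim q_J(\cdot,z)$ with $\mathcal Y^z_T=1$. Assumption~\ref{ass} holds for every choice of bijections.

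Regard a cell as a vertex once the sampler queries, receives or outputs a point in it, and give it a label drawn from its block. During $t$ calls, a previously used cell is returned with probability $O(t^2/J)$. Otherwise the returned point is uniform on the unused cells of its half, so a forest algorithm can generate it from $y$. A new cell chosen by the sampler itself is simulated by creating roots until $y$ matches, which takes two trials on average.

Since $q_J\to q$ boundedly and in $L^1$, the joint law of transcript and labels during $t$ calls differs from that of this simulation by $o(1)$ in total variation as $J\to\infty$. The Schr\"odinger coupling $\mu_J$ of $q_J$, viewed on labels, also tends to $\mu$. Indeed, both couplings have the same marginals and uniformly bounded densities, so
\[
\int\log\frac{d\mu_J}{d\mu}\,d(\mu_J-\mu)=\int\log\frac{q_J}{q}\,d(\mu_J-\mu)\longrightarrow0,
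\]
and Pinsker's inequality applies. These limits are uniform in $\beta$, because $q$ is affine in $\beta$. Fix a large $J$ and stop the simulation, with an arbitrary output, before it exceeds $t$ vertices. Markov's inequality gives \eqref{eq:forest}.

Write $|uw|$ for the distance in the forest, which is infinite between different trees. The potentials of $\mu$ do not depend on $\zeta$, so $\int\zeta\zeta'\,d\mu=1/2$. Given the transcript, $\zeta_{\hat x}\zeta_{\hat z}$ has mean $2^{-|\hat x\hat z|}$. Hence the event $\mathcal E$ that $\hat x,\hat z$ are adjacent has probability at least $1-C\eps'$. On $\mathcal E$ we use the sets $\cT,\cT_c$ of Appendix~\ref{app:tree}. Our test function is
\[
\Psi(\omega,\omega')=\frac{s'}{\bar\mm(U,U')+\beta ss'},\qquad|\Psi|\le2 .
\]

\emph{Step 3: the test function under the bridge.}
Let $\tau=\eps^{1/2}$. After averaging over $y$ and $\zeta$, the Schr\"odinger system for a common potential $\nu(U,s)$ on both sides reads
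\[
\nu(U,s)\int\bigl(\bar\mm(U,U')+\beta ss'\bigr)\nu(U',s')\,d\pi_\tau=e^W/Z .
\]
Let $\ell_j=\theta/(1+\lambda_j)$ and $\nu_\circ=c_\circ e^{\langle\ell,U\rangle}$. The kernel $\mm$ maps $e^{\langle\ell,U\rangle}$ to a multiple of $\exp(\sum_j\lambda_j\ell_jU_j)$. So for a suitable $c_\circ$ we have $\nu_\circ\cdot\bar\mm\nu_\circ=e^W/Z$ up to a negligible error, and both factors are $1+O(L^{-8})$. Put
\[
\varkappa=\bar\gamma\Bigl(\frac{\nu_\circ}{\bar\mm\nu_\circ}\Bigr),\qquad
b=\frac{\tau\,\bar\gamma(\nu_\circ\bar Q)}{1+\varkappa\beta},\qquad
\nu=\nu_\circ\Bigl(1-\frac{\beta bs}{\bar\mm\nu_\circ}\Bigr).
\]
Then $\int s\nu\,d\pi_\tau=b$, and $\nu$ solves the system up to an error $O(\tau^2\eps^{-1/16})$. By Lemma~\ref{lem:stab}, $\int\Psi\,d\mu$ equals $\int\nu\,d\pi_\tau\int s\nu\,d\pi_\tau$ up to an error of the same order. Thus
\begin{equation}\label{eq:true}
\frac1\tau\int\Psi\,d\mu=\frac{a}{1+\varkappa\beta}+O(\eps^{1/4}),\qquad a:=\bar\gamma(\nu_\circ)\,\bar\gamma(\nu_\circ\bar Q).
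\end{equation}
Here $\varkappa=1+O(L^{-8})$. Moreover $\gamma(\nu_\circ Q)=\langle g,\ell\rangle^2\gamma(\nu_\circ)$, and $\langle g,\ell\rangle=\sum_i(-1)^i\psi(i)\ge n/3$ by \eqref{eq:psi}. Hence $a\ge n^2/10$.

\emph{Step 4: the test function under the algorithm.}
Write $\E_{\tau,\beta}$ for expectation in the forest experiment, and number the vertices in order of creation. The likelihood ratio of $\tau=\eps^{1/2}$ against $\tau=0$ is the martingale $\Lambda_j=\prod_{u\le j}(1+\tau s_u\bar Q(U_u))$. We have
\[
\Lambda_V-1-\tau\sum_us_u\bar Q(U_u)=\tau\sum_us_u\bar Q(U_u)(\Lambda_{u-1}-1).
\]
Since $t\tau^2\eps^{-1/16}\le1$, Doob's inequality gives $\E_{0,\beta}\max_j(\Lambda_j-1)^2\le Ct\tau^2\eps^{-1/16}$. By the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities, the right side of the last display has $L^1$ norm at most
\[
C\tau^2\eps^{-1/16}(t\bar N)^{1/2}=o(\tau\eps^{1/20}).
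\]

The term $\E_{0,\beta}[1_{\mathcal E}\Psi(\omega_{\hat x},\omega_{\hat z})]$ vanishes, as one sees by flipping all signs $s$. In the linear term we pass to $\beta=0$, where these signs are independent and fair. The likelihood ratio is the product of $1+\beta ss'/\bar\mm$ over all edges. Multiplied by $\Psi$, the factor of the edge $\hat x\hat z$ becomes $s_{\hat z}/\bar\mm$. When we multiply by $s_c$ and average over the signs, only the path from $\hat z$ to $c$ survives, and only if $c\in\cT$. Hence
\[
\E_{0,\beta}\Bigl[1_{\mathcal E}\Psi\sum_cs_c\bar Q(U_c)\Bigr]=\sum_j\alpha_j\beta^j,\qquad
\alpha_j=\E_{0,0}\Bigl[1_{\mathcal E}\sum_{c\in\cT,\ |c\hat z|=j}\kappa_c\,\bar Q(U_c)\Bigr],
\]
where $\kappa_c$ is the product of $1/\bar\mm$ over the edges of the path from $\hat x$ to $c$.

By \eqref{eq:forest} and \eqref{eq:true}, the function $\sum_j\alpha_j\beta^j-a/(1+\varkappa\beta)$ has modulus at most $\eps^{1/20}$ on $[-1/4,1/4]$. It is analytic and bounded by $1/\eps$ on the disc $|\beta|\le1/2$. The harmonic measure of the interval in the slit disc tends to $1$ as $\beta\to0$. By the two-constants theorem, the function is therefore bounded by $\eps^{1/40}$ on a disc about $0$ of absolute radius. As $n=o(L)$, Cauchy's estimates give $\alpha_j=a(-\varkappa)^j+o(1)$ uniformly in $j\le n$. Consequently
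\begin{equation}\label{eq:n3}
\sum_j(-1)^j\varphi(j)\,\alpha_j\ge n^3/40 .
\end{equation}

\emph{Step 5: integration by parts.}
In $\alpha_j$ with $j<n$ we may replace $\bar\gamma,\bar\mm,\bar Q$ by $\gamma,\mm,Q$, with negligible error. Indeed, the two experiments can be coupled to agree outside an event of negligible probability. In the Gaussian one, $\max_u|U_u|$ is at most twice the largest norm among $t$ independent vectors with law $\gamma$. So the integrands have second moments bounded by a power of $1/\eps$. We now work in the Gaussian experiment, where still $\E V\le C\bar N$.

Fix the internal randomness of the algorithm and the sequence of observed signs $y_u$. This fixes the forest. The joint weight of this sequence and of the $U_u$ is
\[
\prod_up(y_u\mid W_u)\prod_{\text{edges}}\mm\ \prod_u\gamma(dU_u).
\]
Multiplication by $\kappa_c$ deletes the edges of the path from $\hat x$ to $c$. The last two products then define a centred Gaussian law. Under it, the covariance of $\langle g,U_c\rangle$ and $W_u$ is $\psi(|cu|)$ for $u\in\cT_c$ and zero otherwise. Two Gaussian integrations by parts therefore replace $Q(U_c)$ by
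\[
\Bigl(\sum_{u\in\cT_c}\psi(|cu|)\,l'_u\Bigr)^2+\sum_{u\in\cT_c}\psi(|cu|)^2\,l''_u,
\]
where $l'_u,l''_u$ are the first two derivatives of $\log p(y_u\mid\cdot)$ at $W_u$. They are bounded by $C$. Also $l'_u$ has mean zero given the past and $U_u$. So $\xi_u=\chi(u)l'_u$ are bounded martingale differences. With $\hat H_c$ as in Appendix~\ref{app:tree}, \eqref{eq:psi} shows that the left side of \eqref{eq:n3} equals, up to a negligible error,
\[
\E\Bigl[1_{\mathcal E}\sum_{c\in\cT}(-1)^{|c\hat z|}\varphi(|c\hat z|)\,\kappa_c\Bigl(\hat H_c^2+\sum_{u\in\cT_c}\varphi(|cu|)^2\,l''_u\Bigr)\Bigr].
\]

Outside an event of negligible probability, $\kappa_c=1+O(L^{-7})$ for all $c$ that contribute. By Lemma~\ref{lem:tree}(i), replacing $\kappa_c$ by $1$ changes the expression by $O(L^{-7}n\bar N\log n)=o(1)$. The coefficient of each $l''_u$ is then an alternating sum, along the path from $\hat z$ to $u$, of a product of two monotone sequences in $[0,1]$. It is bounded, so these terms contribute at most $C\bar N$. Lemma~\ref{lem:tree}(ii) bounds the rest, and we arrive at
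\[
n^3\le C\sqrt n\,\log n\;\bar N .
\]
Since $n\ge L/(C\log L)$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:fwd}}

Fix a smooth $\psi$ with values in $[0,1]$, supported in the open unit cube, with $\int\psi^2\ge1/2$. Divide the cube into $J=j^d\ge2$ subcubes carrying rescaled copies $\psi_i$ of $\psi$, of the same height. Let $\sigma=\sum_i\sigma_i\psi_i$ with independent fair signs $\sigma_i$, and let $\theta=64\eps\le1/100$. On $\sS_0\times\sS_T$ put
\[
\mu(x,z)=1+\theta(2x_1-1)\Bigl(\sigma(z)-\int\sigma\Bigr),\qquad q(x,z)=\tfrac12\mu(x,z)\bigl(1+2\theta\sigma(z)\bigr).
\]
The reference rests until time $T$ and then jumps according to $q$; the remaining mass has a fixed shape outside the cube. Assumption~\ref{ass} holds with the reverse weight $\int_{\sS_0}q(x,z)\,dx\le1$. Since $\mu$ has uniform marginals, it is the Schr\"odinger coupling. For $\Psi=1_{\{x_1<1/2\}}\sigma(z)$, averaging over the signs gives
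\[
\E\int\Psi\,d\mu=-\frac\theta4\Bigl(\int\psi^2-\frac1J\Bigl(\int\psi\Bigr)^2\Bigr)\le-\frac\theta{16}.
\]

Now let the $\sigma_i$ vary in $[-1,1]$. Inside the cube,
\[
\partial_{\sigma_i}\log q=\frac{2\theta\psi_i}{1+2\theta\sigma}+\frac{\theta(2x_1-1)(\psi_i-\int\psi_i)}{\mu}\ge-\frac{2\theta}{J}.
\]
The probability of leaving the cube has logarithmic derivative at least $-C\theta/J$. So for any transcript of $N$ forward calls, and any values of the other signs, the likelihood ratio of $\sigma_i=1$ against $\sigma_i=-1$ is at least $e^{-C\theta N/J}$. Hence $\E[\sigma_i\mid\text{transcript}]\ge-C\theta N/J$.

As $\psi_i\ge0$ and $\sum_i\psi_i\le1$, the output of a sampler with cost $\bar N$ satisfies $\E\Psi\ge-C\theta\bar N/J$. Error $\eps$ forces $\E\Psi\le-\theta/16+2\eps=-\theta/32$, so $\bar N\ge J/C$. Without smoothness $J$ is arbitrary. The H\"older constraint holds as soon as $\theta j^\alpha$ is below a constant depending on $\alpha$ and $d$, which allows $J$ of order $\eps^{-d/\alpha}$. \qed

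\appendix

\section{Bernoulli factories}\label{app:BF}

For \eqref{eq:thin}, run the estimator with probability $B/b$ and multiply the result by $b/B$; otherwise return $0$. For \eqref{eq:amp} we use the following result.

\begin{theorem}[Huber \cite{Hub}]
Let $a>1$ and $0<\sigma<1$. There is an algorithm which, given independent coins with unknown success probability $p\le(1-\sigma)/a$, returns a coin with success probability $ap$. It uses at most $9.5\,a/\sigma$ coins on average.
\end{theorem}

Let $A=B/b>1$ and $\vartheta=f(x)/B$, so that $|A\vartheta|\le1/2$. One estimate of $f(x)$ yields a coin with probability $(1+\vartheta)/2$. Apply the theorem with $a=2A/(A+1)$ and $\sigma=1/(2A+2)$, and take the complement. This gives a coin with probability $(1-A\vartheta)/(A+1)$ from $CA$ estimates on average. A second application, with $a=(A+1)/2$ and $\sigma=1/4$, gives a coin with probability $(1-A\vartheta)/2$ from $CA^2$ estimates. Return $-b$ on success and $b$ otherwise. The mean is $f(x)$.

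\section{Martingales on adaptively grown forests}\label{app:tree}

Consider a forest that grows one vertex at a time, up to a bounded stopping time $V$. The parent of the next vertex $u$, if there is one, and its side $\chi(u)=\pm1$ are chosen on the basis of the past. Sides alternate along edges. The vertex then receives a mark $\xi_u$ with $|\xi_u|\le1$ and conditional mean zero.

Let $n\ge2$ and $\varphi(i)=(1-i/n)_+^2$. For adjacent vertices $\hat x,\hat z$, let $\cT$ be the component of $\hat z$ after the edge $\hat x\hat z$ is removed. For $c\in\cT$, let $\cT_c$ consist of the vertices whose path to $\hat x$ contains $c$, and put
\[
\hat H_c=\sum_{u\in\cT_c}\varphi(|cu|)\,\xi_u .
\]

\begin{lemma}\label{lem:tree}
With maxima over all ordered pairs $(\hat x,\hat z)$ of adjacent vertices,
\begin{align*}
{\rm(i)}\qquad&\E\max\sum_{c\in\cT}\varphi(|c\hat z|)\,\hat H_c^2\le Cn\log n\ \E V,\\
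{\rm(ii)}\qquad&\E\max\Bigl|\sum_{c\in\cT}\chi(c)\,\varphi(|c\hat z|)\,\hat H_c^2\Bigr|\le C\sqrt n\,\log n\ \E V .
\end{align*}
\end{lemma}

\begin{proof}
We use a maximal inequality. Let $(\mathsf M_i)$ be martingales starting at $0$. Suppose that at step $u$ at most $A\ge8$ of them move, each by at most a predictable amount $b_u$. Let $\mathsf M^*$ be the supremum of $|\mathsf M_i|$ over all $i$ and all times. Then
\begin{equation}\label{eq:max}
\E\mathsf M^{*2}\le C\log A\ \E\sum_ub_u^2,\qquad
\E\mathsf M^*\le C\sqrt{\log A}\ \E\Bigl(\sum_ub_u^2\Bigr)^{1/2}.
\end{equation}
Indeed, an $\ell^r$-valued martingale with $r\ge2$ satisfies $\E\|\mathsf M\|_r^2\le(r-1)\E\sum_u\|\Delta_u\mathsf M\|_r^2$ at bounded stopping times \cite{Pin}. For $r=\log A$ we have $\|\Delta_u\mathsf M\|_r\le e\,b_u$. The two bounds follow from Doob's inequality and from Lenglart's domination inequality \cite[Prop.~IV.4.7]{RY}.

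\emph{Step 1: sums over balls.}
Let $D(c)$ consist of $c$ and its descendants. For numbers $a_u$ put
\[
\cS(a)=\max_{c,\ 0\le j\le2n}\Bigl|\sum_{u\in D(c),\ |cu|\le j}a_u\Bigr| .
\]
If $f\ge0$ is nonincreasing and vanishes beyond $2n$, then $|\sum_{u\in D(c)}f(|cu|)a_u|\le f(0)\cS(a)$. If $f$ is also convex, then for every vertex $z$,
\begin{equation}\label{eq:ball}
\Bigl|\sum_uf(|zu|)\,a_u\Bigr|\le3f(0)\,\cS(a).
\end{equation}
To see this, let $z=z_0,z_1,\dots,z_j$ be the path to the root. Put $f_l(i)=f(l+i)-f(l+i+2)$ for $l<j$, and $f_j(i)=f(j+i)$. By telescoping, the sum in \eqref{eq:ball} equals $\sum_l\sum_{u\in D(z_l)}f_l(|z_lu|)a_u$. Each $f_l$ is nonnegative and nonincreasing, and $\sum_lf_l(0)\le3f(0)$.

Let $\cS^*$ be the maximum of $\cS(\xi)$ over time. By \eqref{eq:max}, $\E\cS^{*2}\le C\log n\ \E V$.

\emph{Step 2: variation along paths.}
Put $H_c=\sum_{u\in D(c)}\varphi(|cu|)\xi_u$, so that $|H_c|\le\cS^*$. Let $\cV$ be the maximum of $\sum_{i<j}|H_{c_i}-H_{c_{i+1}}|$ over all times and all descending paths $c_0,\dots,c_j$ with $j\le n$. We claim that
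\begin{equation}\label{eq:var}
\E\cV^2\le Cn\log n\ \E V .
\end{equation}
The degrees may be very large, so we first merge paths at random. Give the vertices independent uniform colours in $\{1,\dots,n\}$, independently of the marked forest. Fix a vertex $c_0$ and a word $w$ of $n$ colours. Let $\widetilde H_i$ be the sum of $H_c$ over the descendants $c$ at distance $i$ from $c_0$ whose path from $c_0$, with $c_0$ excluded, has colours $w_1,\dots,w_i$.

The coefficient of $\xi_u$ in $\widetilde H_i$ is $\varphi(|c_0u|-i)$ on an initial segment of indices $i$, and zero afterwards. Its variation in $i$ is at most $2$, and it vanishes unless $u\in D(c_0)$ and $|c_0u|<2n$. Apply \eqref{eq:max} to the martingales $\sum_{i<n}\sigma_i(\widetilde H_i-\widetilde H_{i+1})$, indexed by $c_0$, $w$ and $\sigma\in\{\pm1\}^n$, with $A=(2n)^{n+1}$. This shows that $\widetilde\cV=\max\sum_{i<n}|\widetilde H_i-\widetilde H_{i+1}|$ satisfies the bound in \eqref{eq:var}.

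Now fix the marked forest, and a time and a path attaining $\cV$. Let $w$ begin with the colours of $c_1,\dots,c_j$. A descendant of $c_0$ at distance $i\le j$ that branches off the path at $c_l$ is counted in $\widetilde H_i$ with probability $n^{l-i}$. The sum of $H_c$ over the descendants of $c_l$ at distance $i-l$ is at most $2\cS^*$ in modulus. So the sum over those that branch off at $c_l$ is at most $4\cS^*$. Averaging over the colours, we get $|\E_{\rm col}\widetilde H_i-H_{c_i}|\le8\cS^*/n$. Hence $\cV\le\E_{\rm col}\widetilde\cV+16\cS^*$, and \eqref{eq:var} follows.

\emph{Step 3: from $\hat H$ to $H$.}
For $c\in\cT$ we have $\hat H_c=H_c$ unless $c$ is an ancestor of $\hat x$. In that case let $c_+$ be the child of $c$ towards $\hat x$. Put $B_c=\sum_u\varphi(|cu|)\xi_u$ and $f(i)=\varphi(i)-\varphi(i+1)$. Both $\varphi$ and $f$ are convex and nonincreasing, and $f(0)\le2/n$. We have
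\begin{align*}
\hat H_c&=B_c-H_{c_+}+\sum_{u\in D(c_+)}f(|c_+u|)\,\xi_u,\\
B_c-B_{c_+}&=\sum_{u\notin D(c_+)}f(|cu|)\,\xi_u-\sum_{u\in D(c_+)}f(|c_+u|)\,\xi_u .
\end{align*}
By Step 1, $|B_c|\le3\cS^*$, and the three sums involving $f$ are at most $C\cS^*/n$ in modulus. Consider the at most $n$ ancestors $c\in\cT$ of $\hat x$ with $|c\hat z|<n$. Along them, both $H_c$ and $\hat H_c$ are bounded by $C\cS^*$ and have variation at most $C(\cS^*+\cV)$. Since $\E\sum_cH_c^2\le n\E V$ by orthogonality of martingale increments, (i) follows.

An alternating sum is bounded by the maximum modulus plus the variation of its terms. So replacing $\hat H_c$ by $H_c$ in (ii) costs at most $C\cS^*(\cS^*+\cV)$. By Cauchy--Schwarz, the mean of this is at most $C\sqrt n\log n\ \E V$.

\emph{Step 4: the main term.}
Let $a_c=\chi(c)H_c^2$. The set $\cT$ is either $D(\hat z)$ or the complement of $D(\hat x)$ in its tree. So Step 1 gives $|\sum_{c\in\cT}\varphi(|c\hat z|)a_c|\le4\cS(a)$. When a vertex $u$ is added, at most $Cn^2$ of the sums defining $\cS(a)$ change. Each of them changes by
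\[
2\xi_u\sum_c\chi(c)\varphi(|cu|)H_c+\xi_u^2\sum_c\chi(c)\varphi(|cu|)^2 .
\]
Here $c$ runs over a segment of the path from $u$ to its root, and $H_c$ is the value before the step. The second term is at most $1$ in modulus. The first is a martingale increment, bounded by $C$ times the value of $\cS^*+\cV$ before the step. By \eqref{eq:max} and \eqref{eq:var},
\[
\E\cS(a)\le\E V+C\sqrt{\log n}\ \E\bigl[\sqrt V(\cS^*+\cV)\bigr]\le C\sqrt n\,\log n\ \E V.\qedhere
\]
\end{proof}

\end{document}
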